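# The Location of an Isotropic Brownian Distribution Can Maximize Its Fréchet Function

Claude

*Autonomous unpublished manuscript*

***Abstract*—Said and Manton proved that the location parameter $g$ of a Brownian distribution on a compact Lie group is its unique extrinsic mean. They also discussed whether $g$ is an intrinsic mean when the covariance is isotropic. This paper shows that passing to the Riemannian distance $d$ can reverse their result completely. For each $p>0$, it constructs a flat torus, and a compact semisimple group with a bi-invariant metric, on which standard Brownian motion $W$ started at $g$ has the following property. At all sufficiently large times, $g$ is the unique global *maximum* of $h\mapsto\mathbb E[d^p(h,W_t)]$. Moreover, $\mathbb E[d^p(g,W_t)]$ is eventually strictly decreasing. For $p=2$ and large times, two explicit examples are added. On a flat torus of dimension 20, $g$ is not a local minimum. On a quotient of $SU(2)^{127}$ with its Killing metric, $g$ is a strict local maximum. None of these groups is simple. Finally, for $p=2$ and every Brownian distribution, the cost at $g$ is at most twice the minimum cost. The factor 2 is optimal when anisotropic covariances are allowed.**

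***Index Terms*—Binary code, Brownian motion, compact Lie group, extrinsic and intrinsic mean, Fréchet function, mean square displacement.**

## I. Introduction

This paper asks how much of the theory of extrinsic means of Brownian distributions survives when distance is measured inside the group. Let $G$ be a compact connected Lie group with a bi-invariant Riemannian distance $d$, and let $Y$ have the Brownian distribution $N_L(g,C)$. Said and Manton [1, Prop. 4] proved that $g$ is the unique global minimum of $h\mapsto\mathbb E\|U(h)-U(Y)\|^2$, for every injective unitary representation $U$. The intrinsic counterpart of this cost is the Fréchet function

$$F(h)=\mathbb E[d^2(h,Y)].\tag{1}$$

As in [1], every local minimum of $F$ will be called an intrinsic mean.

The most favorable case is the isotropic one, $C=tI$. The same metric then defines the cost and drives the process. In [1, Sec. IV-C], it is shown that $g$ is a critical point of $F$. For simple $G$ and isotropic $C$, the Hessian at $g$ is shown to be a multiple of the identity, and its sign is related to whether the process is still receding from $g$. The sign is left undecided. It is natural to expect that isotropic Brownian motion on a compact group always recedes from its origin on average, and always has this origin as an intrinsic mean. Both statements are false.

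Section III gives two explicit counterexamples, valid for all large $t$. Proposition 1 concerns a flat torus of dimension 20. Proposition 2 concerns a semisimple group of dimension 381 with its Killing metric. There, $g$ is a strict local maximum of $F$, and every intrinsic mean is at distance at least $0.7\operatorname{diam}(G)$ from $g$.

The main result is Proposition 3 in Section IV. It provides groups, both flat and semisimple, on which $g$ is the unique global maximum of $F$ for all large $t$. Thus the best point for every extrinsic cost is the worst point for the intrinsic cost. The exponent 2 in (1) can be replaced by any prescribed $p>0$, so intrinsic medians fail in the same way.

Section V determines how large the loss can be. Proposition 5 gives $F(g)\le 2\min F$ for all Brownian distributions. It also shows, using anisotropic covariances on flat tori, that no smaller universal constant is possible.

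Earlier positive results rely on a radial density or on concentration. When a density is a decreasing function of the distance to a point, that point is the Fréchet mean. See McCormack and Hoff [2] for two-point homogeneous spaces, and Aveni, Bladt and Mukherjee [3, Sec. 6] for symmetric spaces and general increasing costs. In higher rank, the heat kernel is generally not a function of distance alone, so these results do not apply. Uniqueness of the mean of Gibbs distributions at low temperature is treated in [4]. On the negative side, Devilliers *et al.* [5] prove inconsistency of Fréchet means in quotients of vector spaces by linear isometric actions. In the present setting the space is smooth and homogeneous, and symmetry makes the true parameter a critical point. Alternative notions of mean are studied in [6] and [7].

The closest antecedent for the decreasing displacement is due to Lyons and White [8]. They give a continuous-time walk on a finite Cayley graph whose expected distance from its origin is not monotone, and they credit a discrete-time example to Schramm. Their walk assigns very different rates to edges of equal length, which is a form of anisotropy. A separation of time scales is also used here, but it must come from the metric itself. The examples also contrast with the monotonicity properties of heat kernels on flat tori proved by Regev and Stephens-Davidowitz [9].

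Several ingredients are borrowed. The groups of Sections III and IV are quotients by binary codes, as in Construction A of lattice theory [10]. The upper bound in Proposition 5 uses the variance inequality of nonnegative curvature [11], [12]. The matching example rests on a simple locally dense lattice configuration, of the kind considered in [13].

The isotropic question for simple groups is not settled here. Three computations are deferred to the appendix as Lemmas 1–3.

## II. Mathematical Background

Section II-A expresses the cost through the heat semigroup. Section II-B introduces the groups used in Sections III and IV.

### A. Brownian Distributions

Fix an Ad-invariant scalar product on the Lie algebra $\mathfrak g$ of $G$, with orthonormal basis $(X_i)$. The distribution $N_L(g,C)$ is the law at time 1 of the diffusion started at $g$ with generator $\frac12\sum C_{ij}X_i^LX_j^L$, where $X_i^L$ are the left invariant vector fields. In particular, $N_L(g,tI)$ is the law of $W_t$, where $W$ is standard Brownian motion started at $g$, with generator $\Delta/2$.

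Left translations are isometries, so it suffices to treat $g=e$. Put

$$f(x)=d^2(e,x),\qquad F_{p,t}(h)=\mathbb E[d^p(h,W_t)],\qquad F_t=F_{2,t}.$$

Since $d(h,W_t)=d(e,hW_t^{-1})$ and $W_t^{-1}$ has the law of $W_t$,

$$F_{p,t}=e^{t\Delta/2}f^{p/2},\qquad \frac{d}{dt}\mathbb E[d^p(e,W_t)]=\frac12\Delta F_{p,t}(e).\tag{2}$$

The spectrum of $-\Delta$ is discrete, and $e^{\Delta/2}$ is bounded from $L^2$ to $C^2$. Hence, if $\phi\in L^2(G)$ is orthogonal to all eigenfunctions with eigenvalue at most $\lambda$, then

$$\|e^{t\Delta/2}\phi\|_{C^2}=o(e^{-\lambda t/2}),\qquad t\to\infty.\tag{3}$$

### B. Quotients by Binary Codes

Let $K$ be $U(1)$ or $SU(2)$, regarded as the unit sphere of dimension $r=1$ or $r=3$. For $x\in K$, let $\theta\in[0,\pi]$ be its distance to the identity, and put $y=\pi/2-\theta$. Replacing $x$ by $-x$ changes the sign of $y$.

Give $K^n$ the product metric in which squared lengths in factor $\nu$ are multiplied by a weight $s_\nu>0$. Let $\Gamma$ be a subgroup of $\{\pm1\}^n$, that is, a binary linear code. Assume each coordinate takes both signs on $\Gamma$. Since $\Gamma$ is central,

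$$G=K^n/\Gamma$$

is a compact connected Lie group with a bi-invariant metric. It is a flat torus if $r=1$ and is semisimple if $r=3$. Functions on $G$ are identified with $\Gamma$-invariant functions on $K^n$. In particular,

$$f=\min_{c\in\Gamma}\sum_\nu s_\nu\Big(\frac\pi2-c_\nu y_\nu\Big)^2=\sum_\nu s_\nu\Big(\frac{\pi^2}4+y_\nu^2\Big)-\pi M,\tag{4}$$

where

$$M=\max_{c\in\Gamma}\sum_\nu s_\nu c_\nu y_\nu.$$

Write $\mathbb E_\mu$ for expectation under Haar measure on $K^n$, and put $\bar f=\mathbb E_\mu f$. Under Haar measure, the $y_\nu$ are independent, with symmetric density

$$\rho(y)=\frac{r+1}{2\pi}\cos^{r-1}y,\qquad |y|\le\pi/2.$$

The square integrable functions of $\theta$ on $K$ have an orthogonal basis $(\chi_l)_{l\ge0}$. Here $\chi_l=\cos l\theta$ if $r=1$, and $\chi_l=\sin((l+1)\theta)/\sin\theta$ if $r=3$. In both cases, $-\Delta\chi_l=l(l+r-1)\chi_l$ and $\chi_l(-x)=(-1)^l\chi_l(x)$. Also, $\chi_1$ is a positive multiple of $\cos\theta=\sin y$, and

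$$\chi_2=(r+1)\cos^2\theta-1.$$

For a multi-index $\ell$, the product $\chi_\ell=\prod_\nu\chi_{\ell_\nu}(x_\nu)$ has eigenvalue

$$\lambda_\ell=\sum_\nu \ell_\nu(\ell_\nu+r-1)/s_\nu.\tag{5}$$

Call $\ell$ *admissible* if $\prod_\nu c_\nu^{\ell_\nu}=1$ for all $c\in\Gamma$. The function $f^{p/2}$ expands in the admissible $\chi_\ell$, and each coefficient has the sign of $\mathbb E_\mu[f^{p/2}\chi_\ell]$. Any smooth function on $G$ which depends only on the angles $\theta_\nu$ is invariant under inversion, so its gradient vanishes at $e$.

To isolate coordinate $\nu$, let $M_\nu^\pm$ be the maximum of $\sum_{\nu'\ne\nu}s_{\nu'}c_{\nu'}y_{\nu'}$ over the $c\in\Gamma$ with $c_\nu=\pm1$. Then

$$M=B_\nu+|s_\nu y_\nu+A_\nu|,\qquad A_\nu=\frac{M_\nu^+-M_\nu^-}2,\quad B_\nu=\frac{M_\nu^++M_\nu^-}2.\tag{6}$$

Neither $A_\nu$ nor $B_\nu$ depends on $y_\nu$. This decomposition is familiar from soft-decision decoding.

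Define $\omega(u)=\cos^{r+1}u$ for $|u|\le\pi/2$, and $\omega(u)=0$ otherwise. Put $\bar\omega=\pi^{-1}\int\omega$, which equals $1/2$ for $r=1$ and $3/8$ for $r=3$. Since $\chi_2$ has mean zero, (4), (6) and Lemma 1 give

$$\mathbb E_\mu[f\,\chi_2(x_\nu)]=\bar\omega-\mathbb E_\mu[\omega(A_\nu)]\qquad\text{when }s_\nu=1.\tag{7}$$

## III. Two Explicit Examples

The coefficient (7) is positive when $A_\nu$ is sufficiently spread out. The reason is that the minimizing sign $c_\nu$ in (4) is then usually decided by the other coordinates. Coordinate $\nu$ contributes $\theta_\nu^2$ or $(\pi-\theta_\nu)^2$ with equal probability, and the average of these has a maximum at $\theta_\nu=0$. The examples arrange for such a coefficient to belong to the smallest nonzero eigenvalue.

### A. A Flat Torus

*Proposition 1:* Let $G=U(1)^{20}/\{\pm(1,\dots,1)\}$, with $s_1=1$ and $s_2=\dots=s_{20}=1/\pi$. For all sufficiently large $t$, the point $g$ is not an intrinsic mean of $N_L(g,tI)$, and $\frac d{dt}\mathbb E[d^2(g,W_t)]<0$.

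*Proof:* A multi-index is admissible when the sum of its entries is even. By (5), $(2,0,\dots,0)$ has eigenvalue 4. Every other nonzero admissible multi-index has eigenvalue at least $1+\pi>4$.

Here $A_1=\pi^{-1}(y_2+\dots+y_{20})$ is a sum of 19 independent uniform variables on $[-1/2,1/2]$. Recall that $|\sin z/z|\le e^{-z^2/6}$ for $|z|\le\pi$. By Fourier inversion, the density of $A_1$ is at most

$$\frac1\pi\int_{\mathbb R}\Big|\frac{\sin z}z\Big|^{19}dz\le\frac1\pi\Big(\sqrt{\frac{6\pi}{19}}+\pi^{-18}\Big)<\frac{0.997}\pi.$$

Thus $\mathbb E_\mu[\omega(A_1)]<\bar\omega$. By (3) and (7), there is $\alpha>0$ such that

$$F_t=\bar f+e^{-2t}\big(\alpha\cos2\theta_1+o(1)\big)\quad\text{in }C^2.$$

Therefore $\Delta F_t(e)<0$ for large $t$. This excludes a local minimum at $e$, and (2) gives the second assertion. ■

On a flat torus, $\Delta f=2\dim G$ away from the cut locus of $e$. The negative sign therefore comes entirely from the singular part of $\Delta f$.

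### B. A Semisimple Group With Its Killing Metric

Take $K=SU(2)$, $n=127$ and all $s_\nu=1$. The metric is then a multiple of the negative Killing form. Index the coordinates by the nonzero vectors $\nu\in\mathbb F_2^7$, and let $\Gamma$ be the simplex code

$$\Gamma=\big\{((-1)^{z\cdot\nu})_\nu:\ z\in\mathbb F_2^7\big\}.$$

*Proposition 2:* On $G=SU(2)^{127}/\Gamma$, the following hold for $N_L(g,tI)$ and all sufficiently large $t$.

(i) The point $g$ is a strict local maximum of $F$, with negative definite Hessian. In particular, $\frac d{dt}\mathbb E[d^2(g,W_t)]<0$.

(ii) Every intrinsic mean $h$ satisfies $d(g,h)\ge0.7\operatorname{diam}(G)$.

*Proof:* A multi-index is admissible when the vectors $\nu$ with $\ell_\nu$ odd sum to zero. It then has either no odd entry or at least three. Hence the functions $\chi_2(x_\nu)$ have eigenvalue 8, while all other nonconstant admissible $\chi_\ell$ have eigenvalue at least 9.

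The group $GL_7(\mathbb F_2)$ preserves $\Gamma$ and permutes the coordinates transitively. Thus all $A_\nu$ have the law of one random variable $A$. The aim is to show $\mathbb E_\mu[\omega(A)]<3/8$.

Define $\psi(u)=\mathbb E_\mu[y\operatorname{sgn}(y+u)]$. Both $\psi$ and $\omega$ vanish for $|u|\ge\pi/2$. Otherwise,

$$\psi(u)=\frac4\pi\int_{|u|}^{\pi/2}z\cos^2z\,dz,\qquad \omega(u)=4\int_{|u|}^{\pi/2}\cos^3z\,\sin z\,dz.$$

Including the constants, the ratio of the second integrand to the first is $\pi\sin(2z)/(2z)$, which decreases on $(0,\pi/2)$. So $\omega/\psi$ is largest at $u=0$, and

$$\omega\le\psi/\psi(0),\qquad\psi(0)=\frac\pi4-\frac1\pi>0.467.\tag{8}$$

By (6), the maximizer in $M$ almost surely satisfies $c_\nu=\operatorname{sgn}(y_\nu+A_\nu)$. It follows that $\mathbb E_\mu M=n\,\mathbb E_\mu[\psi(A)]$.

On the other hand, condition on all $|y_\nu|$. Each of the 128 sums defining $M$ is then a Rademacher sum of variance $\sum y_\nu^2$. The expected maximum of $N$ Rademacher sums of variance $v$ is at most $\sqrt{2v\log N}$ [14, Sec. 2.5]. Since $\mathbb E_\mu y^2=\pi^2/12-1/2<0.323$, Jensen's inequality gives

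$$\mathbb E_\mu[\psi(A)]\le\sqrt{\frac{2(0.323)\log128}{127}}<0.158.$$

With (8), this yields $\mathbb E_\mu[\omega(A)]<0.34<3/8$. By (3) and (7), there is $\alpha>0$ such that

$$e^{4t}(F_t-\bar f)\longrightarrow\alpha\sum_\nu(4\cos^2\theta_\nu-1)\quad\text{in }C^2.\tag{9}$$

The limit has negative definite Hessian at $e$, and $e$ is a critical point of $F_t$. This proves (i).

For (ii), consider any accumulation point of local minima of $F_t$ as $t\to\infty$. At this point, the limit in (9) has zero gradient and positive semidefinite Hessian. The first condition gives $\theta_\nu\in\{0,\pi/2,\pi\}$, and the second leaves only $\theta_\nu=\pi/2$. By (4), the squared distance from this point to $e$ is $n\pi^2/4$.

Finally, $M\ge0$, because the sums defining $M$ have average zero over $\Gamma$. So (4) gives $\operatorname{diam}(G)^2\le n\pi^2/2$. Since $0.7<1/\sqrt2$, compactness proves (ii). ■

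## IV. The Location as Unique Global Maximum

The limit in (9) is constant on the center of $G$, so it cannot single out $e$ as a global maximum. For this, the eigenfunctions which separate central elements must also enter with positive coefficients. This section constructs groups where they do.

### A. Statement and Construction

*Proposition 3:* Let $p>0$ and $r\in\{1,3\}$. There exist a group $G=K^n/\Gamma$ as in Section II-B and constants $t_0,\gamma>0$ with the following property. If $W$ is standard Brownian motion on $G$ started at $g$, then

$$\mathbb E[d^p(h,W_t)]\le\mathbb E[d^p(g,W_t)]-\gamma e^{-9rt/2}\,d^2(g,h)\tag{10}$$

for all $t\ge t_0$ and all $h\in G$. Moreover, $\mathbb E[d^p(g,W_t)]$ is strictly decreasing on $[t_0,\infty)$.

To construct $G$, fix an even integer $k\ge6$ such that

$$\mathbb E_\mu[\omega(y_2+\dots+y_k)]<\bar\omega.\tag{11}$$

This is possible by the central limit theorem, since $\omega$ is bounded and has compact support.

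The subsets of $\{1,\dots,k\}$ of even size form a vector space of dimension $k-1$ under symmetric difference. Every two-element subset is the symmetric difference of two four-element subsets. Hence this space has a basis $\mathcal A$ consisting of four-element subsets. For $c\in\{\pm1\}^k$ and $a\in\mathcal A$, put $c^a=\prod_{i\in a}c_i$. The homomorphism $c\mapsto(c^a)_{a\in\mathcal A}$ is onto $\{\pm1\}^{\mathcal A}$, with kernel $\{\pm(1,\dots,1)\}$.

Let $m$ be a large integer. The $n=k+(k-1)m$ coordinates are of two kinds:

- *slow* coordinates $i=1,\dots,k$, with weight 1;
- *fast* coordinates $(a,j)$, for $a\in\mathcal A$ and $1\le j\le m$, with weight $1/5$.

The code $\Gamma$ consists of the sign vectors whose slow part $c\in\{\pm1\}^k$ is arbitrary and whose fast part is $c_{aj}=c^a$.

For $\tau\in\{\pm1\}^{\mathcal A}$, let $\pm c(\tau)$ be the two solutions of $c^a=\tau_a$, $a\in\mathcal A$. Then

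$$M=\max_\tau\Big(V_\tau+\sum_{a}\tau_aS_a\Big),\qquad V_\tau=\Big|\sum_{i=1}^kc_i(\tau)y_i\Big|,\quad S_a=\frac15\sum_{j=1}^my_{aj}.\tag{12}$$

Note that $0\le V_\tau\le R$, where $R=k\pi/2$ does not depend on $m$.

### B. Signs of the Leading Coefficients

Put

$$P_a=\prod_{i\in a}\sin y_i,\qquad\Psi_{aj}=P_a\sin y_{aj}=\cos\theta_{aj}\prod_{i\in a}\cos\theta_i.$$

Each $\Psi_{aj}$ is a positive multiple of an admissible $\chi_\ell$.

*Proposition 4:* Fix $p>0$. For all sufficiently large $m$, and all $i,a,j$,

$$\mathbb E_\mu[f^{p/2}\chi_2(x_i)]>0,\qquad\mathbb E_\mu[f^{p/2}\Psi_{aj}]>0.$$

*Proof:* The second expectation does not depend on $j$. By Lemma 3, it suffices to show that

$$\lim_{m\to\infty}\mathbb E_\mu[f\chi_2(x_i)]>0,\qquad\lim_{m\to\infty}\sqrt m\;\mathbb E_\mu[f\Psi_{aj}]>0.\tag{13}$$

Consider the first limit. Let $\tau^*=(\operatorname{sgn}S_a)_a$. The variable $M-\sum_a|S_a|$ lies in $[0,R]$. It equals $V_{\tau^*}$ when all $|S_a|>R$, an event whose probability tends to 1. The $S_a$ are independent of the slow coordinates, so

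$$\mathbb E_\mu[f\chi_2(x_i)]=\mathbb E_\mu\big[\chi_2(x_i)(y_i^2-\pi V_{\tau^*})\big]+o(1).$$

Condition on $\tau^*$ and multiply the slow coordinates by the signs $c(\tau^*)$. This preserves their law, as well as $\chi_2(x_i)$ and $y_i^2$. It replaces $V_{\tau^*}$ by $|y_1+\dots+y_k|$. By Lemma 1, the limit is $\bar\omega-\mathbb E_\mu[\omega(y_2+\dots+y_k)]$, which is positive by (11).

For the second limit, fix $(a,j)$. Put $u=y_{aj}/5$ and $T=S_a-u$. Define

$$N^\pm=\max_{\tau:\,\tau_a=\pm1}\Big(V_\tau+\sum_{b\ne a}\tau_bS_b\Big),\qquad D=\frac{N^+-N^-}2.$$

Then $|D|\le R/2$, and (12) becomes

$$M=\frac{N^++N^-}2+|T+u+D|.\tag{14}$$

The variable $T$, the variable $y_{aj}$ and the triple $(N^+,N^-,P_a)$ are mutually independent.

The local limit theorem states that normalized sums of i.i.d. centered variables with bounded density and finite variance have densities converging uniformly to the normal density [15, Ch. VII]. Hence the density $q_m$ of $T$ satisfies

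$$\sqrt m\,q_m(v)\longrightarrow\kappa>0\quad\text{uniformly for }|v|\le R.\tag{15}$$

The function $v\mapsto\mathbb E_\mu|T+v|$ is even, with second derivative $2q_m$. Thus, uniformly for $|v|\le R$,

$$\mathbb E_\mu|T+v|=\mathbb E_\mu|T|+\kappa m^{-1/2}v^2+o(m^{-1/2}).$$

Both $P_a$ and $\sin y_{aj}$ have mean zero. In (4) and (14), therefore, only $|T+u+D|$ contributes to $\mathbb E_\mu[f\Psi_{aj}]$. Since $|u+D|\le R$,

$$\begin{aligned}\sqrt m\;\mathbb E_\mu[f\Psi_{aj}]&=-\pi\kappa\,\mathbb E_\mu[(u+D)^2P_a\sin y_{aj}]+o(1)\\&=-2\pi\kappa\,\mathbb E_\mu[u\sin y_{aj}]\;\mathbb E_\mu[DP_a]+o(1).\end{aligned}\tag{16}$$

Here $\mathbb E_\mu[u\sin y_{aj}]$ is a positive constant.

It remains to evaluate $\mathbb E_\mu[DP_a]$. Let $\tau^\pm$ have entry $\pm1$ at $a$ and entry $\operatorname{sgn}S_b$ at each $b\ne a$. With probability tending to 1, $D=(V_{\tau^+}-V_{\tau^-})/2$. For fixed $\tau$, the change of signs used above multiplies $P_a$ by $\tau_a$. Hence

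$$\mathbb E_\mu[V_\tau P_a]=\tau_aJ,\qquad J=\mathbb E_\mu\Big[|y_1+\dots+y_k|\prod_{i=1}^4\sin y_i\Big].\tag{17}$$

The $\tau^\pm$ are independent of the slow coordinates, and $D$, $V_\tau$, $P_a$ are uniformly bounded. So $\mathbb E_\mu[DP_a]\to J$. Lemma 2 shows that $J<0$, and (16) gives the second limit in (13). ■

### C. Proof of Proposition 3

Fix $m$ as in Proposition 4 and take $g=e$. Write $f^{p/2}=\phi_1+\phi_2$, where $\phi_1$ collects the terms of the expansion whose fast indices all vanish.

In $\phi_1$, admissibility forces every slow index to be even. Thus $\phi_1$ is a function on $(K/\{\pm1\})^k$. The smallest nonzero eigenvalue in it is $2(r+1)$, attained only by the $\chi_2(x_i)$.

In $\phi_2$, there are three cases.

- If at least two fast indices are nonzero, then $\lambda_\ell\ge10r$.
- If some fast index is at least 2, then $\lambda_\ell\ge10(r+1)$.
- Otherwise, the only nonzero fast index is some $\ell_{aj}=1$. Admissibility then means that $\ell_i$ is odd exactly for $i\in a$. So $\lambda_\ell\ge4r+5r$, with equality only for $\Psi_{aj}$.

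The smallest eigenvalue in $\phi_2$ is therefore $9r$, attained only by the $\Psi_{aj}$.

Apply (3) to the remaining terms of $\phi_1$ and $\phi_2$ separately. By Proposition 4, there are $\alpha_i,\beta_{aj}>0$ such that

$$F_{p,t}=\mathbb E_\mu f^{p/2}+e^{-(r+1)t}\Big(\sum_i\alpha_i\chi_2(x_i)+\mathcal R_{1,t}\Big)+e^{-9rt/2}\Big(\sum_{a,j}\beta_{aj}\Psi_{aj}+\mathcal R_{2,t}\Big).\tag{18}$$

Both remainders tend to zero in $C^2$ and have zero gradient at the identity. Moreover, $\mathcal R_{1,t}$ is a function on $(K/\{\pm1\})^k$.

Define two nonnegative functions on $G$ by

$$Q_1=\sum_{i=1}^k\sin^2\theta_i,\qquad Q_2=\sum_{a,j}(1-\Psi_{aj}).$$

If both vanish, then $x_i=\pm1$ and $x_{aj}=\prod_{i\in a}x_i$. This means $x\in\Gamma$, so their only common zero on $G$ is $e$. When all angles are at most $\pi/2$, one has $1-\Psi_{aj}\ge1-\cos\theta_{aj}$. Thus $Q_1+Q_2$ grows at least quadratically near $e$. By compactness, there is $\gamma_0>0$ with

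$$Q_1(h)+Q_2(h)\ge\gamma_0\,d^2(e,h),\qquad h\in G.\tag{19}$$

On $(K/\{\pm1\})^k$, the squared distance to the identity is $\sum_i\min(\theta_i,\pi-\theta_i)^2\le(\pi/2)^2Q_1$. Taylor's formula along minimizing geodesics, in this group and in $G$, gives numbers $\epsilon_t\to0$ such that, for all $h$,

$$|\mathcal R_{1,t}(h)-\mathcal R_{1,t}(e)|\le\epsilon_tQ_1(h),$$

$$|\mathcal R_{2,t}(h)-\mathcal R_{2,t}(e)|\le\epsilon_t\big(Q_1(h)+Q_2(h)\big).$$

Let $\alpha=(r+1)\min\alpha_i$ and $\beta=\min\beta_{aj}$. From (18),

$$F_{p,t}(e)-F_{p,t}(h)\ge e^{-(r+1)t}(\alpha-\epsilon_t)Q_1+e^{-9rt/2}\big((\beta-\epsilon_t)Q_2-\epsilon_tQ_1\big).$$

Since $r+1<9r/2$, the right-hand side is at least $\frac\beta2e^{-9rt/2}(Q_1+Q_2)$ for large $t$. With (19), this proves (10).

Finally, (18) shows that $e^{(r+1)t}\Delta F_{p,t}(e)$ has a negative limit. The last assertion follows from (2). ■

### D. Consequences for Estimation

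Take $p=2$ and $t\ge t_0$ in Proposition 3, and let $Z_1,Z_2,\dots$ be independent observations from $N_L(g,tI)$. Since $G$ is compact, the empirical cost $N^{-1}\sum_{l\le N}d^2(h,Z_l)$ converges to $F(h)$ uniformly in $h$, almost surely. Its global minimizers therefore eventually avoid a fixed neighborhood of $g$, while its global maximizers converge to $g$. The extrinsic mean of the same observations is consistent by [1].

The phenomenon does not require a nearly uniform distribution. On a power $G^L$ with the product metric, the cost (1) is a sum over the factors. So the location remains its unique global maximum, at the same time $t$. As $L\to\infty$, the total variation distance from Haar measure tends to 1, as it does for powers of any two distinct probability measures.

## V. The Optimal Approximation Factor

Although $g$ can maximize $F$, its cost cannot be arbitrarily large relative to the minimum. Following [1], call $Z$ inverse invariant if $Z^{-1}$ has the law of $Z$.

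*Proposition 5:* Let $F$ be the cost (1).

(i) Let $G$ be any compact connected Lie group with a bi-invariant metric. If $Y=gZ_1Z_2$, where $Z_1,Z_2$ are i.i.d. and inverse invariant, then

$$F(g)\le2\min_{h\in G}F(h).$$

In particular, this holds for every distribution $N_L(g,C)$.

(ii) For each $\epsilon>0$, there are a flat torus and a strictly positive definite $C$ such that $N_L(g,C)$ satisfies $F(g)>(2-\epsilon)\min F$.

*Proof:* For (i), let $Z_3$ be a third independent copy of $Z_1$, and put $Y'=gZ_1Z_3$. Then $Y^{-1}Y'=Z_2^{-1}Z_3$ has the law of $g^{-1}Y$. Hence $F(g)=\mathbb E[d^2(Y,Y')]$.

Up to left translation, the derivative of $\exp$ at $X$ is $\int_0^1e^{-s\operatorname{ad}X}ds$. This is an average of orthogonal maps, so $\exp:\mathfrak g\to G$ is 1-Lipschitz. Choose a Borel map $\log:G\to\mathfrak g$ with $\exp(\log x)=x$ and $|\log x|=d(e,x)$.

For $h\in G$, put $\xi=\log(h^{-1}Y)$ and $\xi'=\log(h^{-1}Y')$. Given $Z_1$, these are independent and identically distributed. Therefore

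$$F(g)\le\mathbb E|\xi-\xi'|^2=2F(h)-2\,\mathbb E\big|\mathbb E[\xi\mid Z_1]\big|^2\le2F(h).$$

For $N_L(g,C)$, take $Z_1,Z_2\sim N_L(e,C/2)$, which are inverse invariant by [1, eq. (15)].

For (ii), let $b_1,\dots,b_N$ be the standard basis of $\mathbb R^N$, with average $\bar b$. Let $E\subset\mathbb R^N$ be the hyperplane of vectors with zero sum. Define $G=(E\times\mathbb R)/\Lambda$, where

$$\Lambda=\Big\{(z,w/\sqrt N):\ z\in E\cap\mathbb Z^N,\ w\in\mathbb Z,\ w\equiv\sum_i iz_i\pmod N\Big\}.$$

First let $Y$ be the class of $(0,u)$, with $u$ uniform on $[-\sqrt N/2,\sqrt N/2]$. Its law is Haar measure on a circle subgroup.

A nonzero $z\in E\cap\mathbb Z^N$ has $|z|^2\ge2$. If $z=0$, then $w/\sqrt N$ is a multiple of $\sqrt N$. Hence $d^2(e,Y)\ge\min(2,u^2)$, and

$$F(e)\ge2\big(1-\sqrt{8/N}\big).$$

Now let $h$ be the class of $(\bar b-b_N,0)$. Given $u$, choose an integer $w$ with $|w+u\sqrt N|\le1/2$, and then $i\in\{1,\dots,N\}$ with $i\equiv w\pmod N$. The vector $(b_i-b_N,w/\sqrt N)$ belongs to $\Lambda$, so

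$$d^2(h,Y)\le|\bar b-b_i|^2+\frac1{4N}=1-\frac3{4N}.$$

Thus $F(h)<1$, and $F(e)>(2-\epsilon)F(h)$ for large $N$.

Fix such an $N$. Let $C$ equal $\delta I$ on $E$ and $1/\delta$ on the last coordinate. As $\delta\downarrow0$, the distribution $N_L(e,C)$ converges weakly to the law of $Y$. The strict inequality therefore holds for $N_L(e,C)$ when $\delta$ is small. ■

## VI. Conclusion

The identification of the location parameter with the extrinsic mean has no general intrinsic counterpart, even for isotropic Brownian distributions and even for local minima. On suitable flat or semisimple groups, at large times, the location is the unique global maximum of the intrinsic cost. What holds for every Brownian distribution is optimality within a factor of 2.

Three questions remain. The first is whether isotropic failure occurs on a simple group. The second is the least dimension in which it occurs; Proposition 1 gives the upper bound 20, while the dimension in Proposition 3 and the time thresholds have not been made explicit. The third is the best constant in Proposition 5 when only isotropic covariances are allowed. The results above place it in $(1,2]$.

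## Appendix

Lemma 1 gives formula (7). Lemma 2 provides the sign which motivates the use of four-element subsets. Lemma 3 passes from the exponent 2 to other exponents.

*Lemma 1:* For every real $A$,

$$\mathbb E_\mu\big[\chi_2(x)\,(y^2-\pi|y+A|)\big]=\bar\omega-\omega(A).$$

*Proof:* The function $\omega$ is even, compactly supported, and has a Lipschitz derivative on $\mathbb R$. For $|y|<\pi/2$,

$$\omega''(y)=(r+1)\cos^{r-1}y\,\big((r+1)\sin^2y-1\big)=2\pi\rho(y)\chi_2.$$

The second distributional derivative of $y^2-\pi|y+A|$ is $2-2\pi\delta_{-A}$. Two integrations by parts show that the expectation is $\frac1{2\pi}\big(2\int\omega-2\pi\omega(-A)\big)$. ■

*Lemma 2:* For even $k\ge4$, the number $J$ in (17) is strictly negative.

*Proof:* Put $S=y_1+\dots+y_k$ and $P=\prod_{i=1}^4\sin y_i$. Define the real functions

$$\varphi(z)=\mathbb E_\mu[\cos zy],\qquad\sigma(z)=\mathbb E_\mu[\sin zy\,\sin y].$$

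By symmetry and independence,

$$\mathbb E_\mu[Pe^{\mathrm izS}]=(\mathrm i\sigma(z))^4\varphi(z)^{k-4}=\sigma(z)^4\varphi(z)^{k-4}.$$

Now use $|S|=\pi^{-1}\int_{\mathbb R}(1-\cos zS)z^{-2}dz$ and $\mathbb E_\mu P=0$. Fubini's theorem gives

$$J=-\frac1\pi\int_{\mathbb R}\sigma(z)^4\varphi(z)^{k-4}\,\frac{dz}{z^2}.$$

The integrand is nonnegative because $k$ is even. It is positive for small $z\ne0$, since $\varphi(0)=1$ and $\sigma'(0)>0$. ■

*Lemma 3:* For the groups of Section IV-A, fix $k$ and $p>0$, and put $L_m=(p/2)\bar f^{\,p/2-1}$. As $m\to\infty$,

$$L_m^{-1}\,\mathbb E_\mu[f^{p/2}\chi_2(x_i)]=\mathbb E_\mu[f\chi_2(x_i)]+O(m^{-1/3}),$$

$$L_m^{-1}\,\mathbb E_\mu[f^{p/2}\Psi_{aj}]=\mathbb E_\mu[f\Psi_{aj}]+O(m^{-5/6}).$$

*Proof:* By (4), $\sum_\nu s_\nu(\pi/2-|y_\nu|)^2\le f\le n\pi^2$. Hence $\bar f$ lies between two positive multiples of $m$.

Changing one coordinate changes $f$ by at most $\pi^2$. The bounded differences inequality [14, Thm. 6.2] shows that the event $\mathcal E=\{|f-\bar f|\le m^{2/3}\}$ fails with probability at most $2\exp(-2m^{4/3}/(n\pi^4))$. This decays faster than any power of $m$.

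Define

$$\eta(v)=L_m^{-1}\big(v^{p/2}-\bar f^{\,p/2}\big)-(v-\bar f).$$

Then $\eta=O(m)$ on $[0,n\pi^2]$, so the complement of $\mathcal E$ is negligible below. For $|v-\bar f|\le2m^{2/3}$,

$$\eta'(v)=(v/\bar f)^{p/2-1}-1=O(m^{-1/3}),\qquad\eta''(v)=O(m^{-1}).$$

The two errors to be estimated are $\mathbb E_\mu[\eta(f)\chi_2(x_i)]$ and $\mathbb E_\mu[\eta(f)\Psi_{aj}]$.

Let $f_1$ be obtained from $f$ by setting all slow $y_i$ to zero, let $f_2$ be obtained by setting $y_{aj}$ to zero, and let $f_{12}$ be obtained by doing both. Each differs from $f$ by $O(1)$.

In the first error, $\eta(f)$ may be replaced by $\eta(f)-\eta(f_1)$, because $f_1$ is independent of $x_i$. This difference is $O(m^{-1/3})$ on $\mathcal E$.

In the second error, $\eta(f)$ may likewise be replaced by $\eta(f)-\eta(f_1)-\eta(f_2)+\eta(f_{12})$. On $\mathcal E$, Taylor's formula at $f_{12}$ bounds this expression by

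$$O(m^{-1/3})\,|f-f_1-f_2+f_{12}|+O(m^{-1}).$$

By (4) and (14), the quantity $f-f_1-f_2+f_{12}$ is bounded. It vanishes when $|T|>R$, since the four absolute values arising from (14) then all have arguments with the sign of $T$. By (15), the event $|T|\le R$ has probability $O(m^{-1/2})$. The second error is therefore $O(m^{-5/6})$. ■

## References

[1] S. Said and J. H. Manton, "Extrinsic mean of Brownian distributions on compact Lie groups," *IEEE Trans. Inf. Theory*, vol. 58, no. 6, 2012.

[2] A. McCormack and P. Hoff, "Equivariant estimation of Fréchet means," *Biometrika*, vol. 110, 2023; arXiv:2104.03397.

[3] A. Aveni, M. Bladt, and S. Mukherjee, "Uniform consistency of generalized Fréchet means," arXiv:2408.07534.

[4] S. Said and J. H. Manton, "The Riemannian barycentre as a proxy for global optimisation," arXiv:1902.03885.

[5] L. Devilliers, S. Allassonnière, A. Trouvé, and X. Pennec, "Template estimation in computational anatomy: Fréchet means in top and quotient spaces are not consistent," arXiv:1608.03703.

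[6] B. Eltzner, P. E. H. Hansen, S. F. Huckemann, and S. Sommer, "Diffusion means in geometric spaces," *Bernoulli*, vol. 29, 2023; arXiv:2105.12061.

[7] S. Khan, J. Ye, and G. S. Chirikjian, "Means of random variables in Lie groups," arXiv:2508.12030.

[8] R. Lyons and G. White, "Monotonicity for continuous-time random walks," *Ann. Probab.*, vol. 51, 2023; arXiv:2109.10386.

[9] O. Regev and N. Stephens-Davidowitz, "An inequality for Gaussians on lattices," *SIAM J. Discrete Math.*, vol. 31, 2017.

[10] J. H. Conway and N. J. A. Sloane, *Sphere Packings, Lattices and Groups*, 3rd ed. New York: Springer, 1999.

[11] U. Lang and V. Schroeder, "Kirszbraun's theorem and metric spaces of bounded curvature," *Geom. Funct. Anal.*, vol. 7, 1997.

[12] K.-T. Sturm, "Metric spaces of lower bounded curvature," *Expo. Math.*, vol. 17, 1999.

[13] D. Micciancio, "The shortest vector in a lattice is hard to approximate to within some constant," *SIAM J. Comput.*, vol. 30, 2001.

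[14] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford, U.K.: Oxford Univ. Press, 2013.

[15] V. V. Petrov, *Sums of Independent Random Variables*. Berlin: Springer, 1975.
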